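\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\NN}{\mathcal{N}}

\title{One neuron per monomial: a short proof of three-layer\\
ReLU approximation to piecewise constant functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Choi, and Liu showed that if the interface of a piecewise constant function can be fitted by $n$ hyperplanes up to a volume $\varepsilon$, then a three-layer ReLU neural network (NN) approximates the function with $L^p$ error $C\varepsilon^{1/p}$. This note proves their theorem in two steps: write the fitted function as a polynomial in the indicators of $n$ half-spaces, and replace each monomial by one neuron. The argument is the same in every dimension and for convex and non-convex interfaces. It gives $C=2$ and a first hidden layer of exactly $n$ neurons.
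\end{abstract}

\section{Introduction}

Fix $d\ge2$ and $1\le p<\infty$, and let $\Omega=(0,1)^d$. Suppose that two disjoint open sets $\Omega_1,\Omega_2\subset\Omega$ fill $\Omega$ up to a set of measure zero. The function to be approximated is
\begin{equation}\label{chi}
\chi(\bx)=\begin{cases}0,&\bx\in\Omega_1,\\ 1,&\bx\in\Omega_2,\end{cases}
\end{equation}
which jumps across the interface $\Gamma=\partial\Omega_1\cap\partial\Omega_2$. It is the basic model of a binary classifier and of a shock.

Rates of ReLU NN approximation to \eqref{chi} were obtained by Petersen and Voigtlaender \cite{PV} for $C^\beta$ interfaces, and by Caragea, Petersen, and Voigtlaender \cite{CPV} for interfaces of Barron type. Cai, Choi, and Liu \cite{CCL} assumed instead that $\Gamma$ can be replaced by a polyhedral interface $\hat\Gamma$ while mislabeling a volume of at most $\varepsilon$. Their main result \cite[Theorem 3.2]{CCL} provides a three-layer ReLU NN function $\NN$ with
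\begin{equation}\label{CCL}
\|\chi-\NN\|_{L^p(\Omega)}\le C(|\hat\Gamma|)\,\varepsilon^{1/p},
\end{equation}
where $|\hat\Gamma|$ is the surface area of $\hat\Gamma$. The number of hyperplanes governs the width of the first hidden layer, and the convexity of $\hat\Gamma$ governs that of the second.

Their proof is geometric. For a convex subdomain, it cuts the transition layer of $\NN$ into quadrilaterals and triangles and evaluates the error on each; this part is written for $d=2$. A non-convex subdomain is then reduced to convex ones, either by taking convex hulls recursively or by a convex decomposition with gaps inserted between the pieces. Both reductions bring in additional hyperplanes.

Related constructions also start from convex pieces. For threshold networks this idea is classical \cite{Lip}; see \cite{KCB} for exact representation results. Lee, Mammadov, and Ye \cite{LMY} turn a given signed cover by polytopes into a three-layer ReLU classifier, using a volume identity for pyramids. The closest alternative route to \eqref{CCL} that we know is Jin's theorem \cite[Theorem 1]{Jin} on the larger class of piecewise affine functions over a convex mesh. Its proof finds a positive linear relation among the normals of each element and solves a linear system there, and it uses two first-layer neurons per interior hyperplane. Jin shrinks the transition layer while keeping the widths fixed, as we shall. So does Lee \cite[Lemma 4]{Lee}, who approximates indicators of boxes to prove density in $L^p$.

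The aim of this note is to prove \eqref{CCL} with no analysis of the shape of the transition layer and no separate non-convex case. We combine two observations.
\begin{itemize}
\item[(1)] The indicator of a region cut out by $n$ hyperplanes is a polynomial in the indicators of $n$ half-spaces, one for each hyperplane.
\item[(2)] Each monomial is a limit of single second-layer neurons, all fed by the same $n$ first-layer neurons.
\end{itemize}
The first is the elementary starting point of Varchenko and Gel'fand's theory of Heaviside functions \cite{VG}. The neuron in the second is the one in \cite[(4.1)]{CCL}. Our contribution is to put them together, so that multiplying out a product takes the place of the geometric reductions. Both observations are proved below, and the proof of the theorem relies on no cited result.

Section \ref{s:nn} fixes notation. Section \ref{s:main} states the theorem and derives it from a lemma, which is proved in Section \ref{s:proof}. Section \ref{s:weights}, which is not needed for the theorem, bounds the weights. Section \ref{s:ex} contains examples.

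\section{Three-layer ReLU neural network functions}\label{s:nn}

Let $\sigma(t)=\max\{0,t\}$. A $d$--$n_1$--$n_2$--$1$ ReLU NN function is a function on $\R^d$ of the form
\[
\NN(\bx)=c_0+\sum_{j=1}^{n_2}c_j\,\sigma\Big(\sum_{i=1}^{n_1}w_{ji}\,\sigma(\ba_i\cdot\bx-b_i)-\theta_j\Big),
\]
with $\ba_i\in\R^d$ and $b_i,w_{ji},\theta_j,c_j\in\R$. The integers $n_1$ and $n_2$ are the widths of the two hidden layers. For $E\subset\Omega$, we write $|E|$ for its volume and $\mathbf 1_E$ for its indicator.

\section{Main results}\label{s:main}

We make the assumption of \cite[Section 3]{CCL}. Given $\varepsilon>0$, there are hyperplanes
\[
\ell_i(\bx):=\ba_i\cdot\bx-b_i=0,\qquad \|\ba_i\|_2=1,\qquad i=1,\dots,n,
\]
that divide $\Omega$ into two parts $\hat\Omega_1$ and $\hat\Omega_2$ satisfying
\begin{equation}\label{ass}
|\Omega_1\setminus\hat\Omega_1|+|\Omega_2\setminus\hat\Omega_2|\le\varepsilon .
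\end{equation}
Here ``divide'' means that $\hat\Omega_1$ and $\hat\Omega_2$ are disjoint nonempty open subsets of $\Omega$, and that every point of $\Omega$ off the hyperplanes belongs to one of them. Put $\hat\chi=\mathbf 1_{\hat\Omega_2}$.

Let $h_i$ be the indicator of the half-space $\{\ell_i\le0\}$. An \emph{expansion of length $m$} is an identity
\begin{equation}\label{exp}
\hat\chi=c_0+\sum_{j=1}^m c_j\prod_{i\in S_j}h_i\qquad\text{a.e. in }\Omega,
\end{equation}
with real $c_j$ and nonempty sets $S_j\subset\{1,\dots,n\}$. Each monomial is the indicator of a convex set. Thus $m$ counts the convex sets that are added or subtracted to form $\hat\chi$, and the least possible $m$ measures the non-convexity of the partition. To \eqref{exp} and $\delta>0$ we attach the $d$--$n$--$m$--$1$ ReLU NN function
\begin{equation}\label{net}
\NN_\delta=c_0+\sum_{j=1}^m c_j\,\sigma\Big(1-\frac1\delta\sum_{i\in S_j}\sigma(\ell_i)\Big).
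\end{equation}

\begin{lemma}\label{lem}
\textup{(i)} The function $\hat\chi$ has an expansion \eqref{exp}.

\textup{(ii)} Whenever \eqref{exp} holds, for this or any other finite list of half-spaces, we have $\|\hat\chi-\NN_\delta\|_{L^p(\Omega)}\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
See Section \ref{s:proof}.
\end{proof}

\begin{theorem}\label{thm}
Under assumption \eqref{ass}, some $d$--$n_1$--$n_2$--$1$ ReLU NN function $\NN$ satisfies
\begin{equation}\label{main}
\|\chi-\NN\|_{L^p(\Omega)}\le2\,\varepsilon^{1/p}.
\end{equation}
The widths may be chosen in either of the following ways.
\begin{itemize}
\item[\textup{(a)}] In all cases, $n_1=n$ and $n_2$ is the least length of an expansion.
\item[\textup{(b)}] If $\hat\chi$ is, a.e. in $\Omega$, a constant plus a linear combination of the indicators of $m$ convex polyhedra, then $n_2=m$ and $n_1$ is the number of distinct half-spaces defining them.
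\end{itemize}
\end{theorem}

\begin{proof}
An expansion is supplied by Lemma \ref{lem}(i) in case (a), and by the hypothesis in case (b), where the list consists of the half-spaces defining the polyhedra. By Lemma \ref{lem}(ii), choose $\delta$ with $\|\hat\chi-\NN_\delta\|_{L^p(\Omega)}\le\varepsilon^{1/p}$. The left side of \eqref{ass} equals $\|\chi-\hat\chi\|_{L^p(\Omega)}^p$, so the triangle inequality gives \eqref{main}.
\end{proof}

This is \eqref{CCL} with an absolute constant, and (b) includes the widths obtained in \cite{CCL}. If $\hat\Omega_1$ is convex, then $\hat\chi=1-\mathbf 1_{\hat\Omega_1}$ a.e. gives $n_2=1$. A decomposition of $\hat\Omega_1$ into $l$ convex polytopes gives $n_2=l$. A convex hull with $k$ disjoint convex polytopes removed gives $n_2=k+1$.

\section{Proof of Lemma \ref{lem}}\label{s:proof}

\begin{proof}[Proof of \textup{(i)}]
Group the points of $\Omega$ off the hyperplanes into \emph{cells} according to the value $s\in\{0,1\}^n$ of $(h_1,\dots,h_n)$. A cell is convex, hence connected, so it lies in just one of the open sets $\hat\Omega_1$ and $\hat\Omega_2$. Let $A$ be the set of values $s$ taken on the cells in $\hat\Omega_2$. Off the hyperplanes,
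\begin{equation}\label{dnf}
\hat\chi=\sum_{s\in A}\ \prod_{i:\,s_i=1}h_i\prod_{i:\,s_i=0}(1-h_i).
\end{equation}
Multiplying out gives \eqref{exp}.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
Let $g_j=\max_{i\in S_j}\ell_i$, and compare
\[
\prod_{i\in S_j}h_i\qquad\text{with}\qquad\sigma\Big(1-\frac1\delta\sum_{i\in S_j}\sigma(\ell_i)\Big).
\]
Both take values in $[0,1]$, both equal $1$ where $g_j\le0$, and both vanish where $g_j\ge\delta$. Hence
\begin{equation}\label{err}
\|\hat\chi-\NN_\delta\|_{L^p(\Omega)}\le\sum_{j=1}^m|c_j|\,\big|\{\bx\in\Omega:0<g_j(\bx)<\delta\}\big|^{1/p}.
\end{equation}
As $\delta\downarrow0$, each of these bounded sets decreases to the empty set, so its volume tends to zero.
\end{proof}

The proof of Theorem \ref{thm} is now complete.

\begin{remark}
The width $n_2$ in (a) is smaller than the number of cells. Indeed, the constant $1$ and the monomials of a shortest expansion are linearly independent as functions on the set of cells, since a linear relation would eliminate a monomial. As $n$ hyperplanes cut $\R^d$ into at most $\sum_{k=0}^d\binom nk$ regions \cite{Buck}, it follows that $n_2\le\sum_{k=1}^d\binom nk$.
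\end{remark}

\begin{remark}
Lemma \ref{lem} holds for every real function that is constant on each cell: in \eqref{dnf}, sum over all cells and weight each term by the value on its cell. Functions with more than two values therefore need only the same $n$ first-layer neurons.
\end{remark}

\section{Size of the weights}\label{s:weights}

Like \cite[Theorem 3.2]{CCL}, Theorem \ref{thm} places no restriction on the weights. The networks constructed in \cite{CCL}, however, use the specific value $\delta=\varepsilon$. The following estimate covers that choice too.

\begin{proposition}\label{prop}
For any expansion \eqref{exp} and any $\delta>0$,
\[
\|\hat\chi-\NN_\delta\|_{L^p(\Omega)}\le M\,(2d\delta)^{1/p},\qquad M=\sum_{j=1}^m|c_j| .
\]
\end{proposition}

\begin{proof}
By \eqref{err}, it suffices to show that $E=\{\bx\in\Omega:0<g_j(\bx)<\delta\}$ has volume at most $2d\delta$. The function $u=\min\{\sigma(g_j),\delta\}$ is continuous and piecewise affine. Almost everywhere in $E$, its gradient is one of the unit vectors $\ba_i$, so $\sum_k|\partial_ku|\ge1$ there. Since $g_j$ is convex, $u$ has at most two monotone pieces along any segment, and each varies by at most $\delta$. Integrating first in the $k$th coordinate gives $\int_\Omega|\partial_ku|\le2\delta$. Therefore
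\[
|E|\le\sum_{k=1}^d\int_\Omega|\partial_ku|\,d\bx\le2d\delta.\qedhere
\]
\end{proof}

Consequently, \eqref{main} holds for $\delta=\varepsilon/(2dM^p)$, while $\delta=\varepsilon$ gives
\begin{equation}\label{eps}
\|\chi-\NN_\varepsilon\|_{L^p(\Omega)}\le\big(1+M(2d)^{1/p}\big)\,\varepsilon^{1/p}.
\end{equation}
In the three cases listed after Theorem \ref{thm}, $M$ equals $1$, $l$, and $k+1$, respectively.

\begin{remark}
For a general expansion, $\NN_\delta$ may leave $[0,1]$ near the hyperplanes. This overshooting, discussed in \cite[Remark 4.2]{CCL}, can always be avoided. Write $\hat\chi=1-\sum_{j=1}^l\mathbf 1_{K_j}$ a.e., where the $K_j$ are convex polytopes with disjoint interiors, for instance the closures of the cells in $\hat\Omega_1$. Form \eqref{net} as in case (b), with every $\ell_i$ replaced by $\ell_i+\delta$. The $j$th neuron now vanishes outside the interior of $K_j$, so the network takes values in $[0,1]$. That neuron agrees with $\mathbf 1_{K_j}$ a.e. outside $\{0<g_j+\delta<\delta\}$. The proof of Proposition \ref{prop}, applied to $g_j+\delta$, then gives the same error bound.
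\end{remark}

\section{Examples}\label{s:ex}

\subsection{A convex interface in any dimension}

If $\hat\Omega_1=\{\bx\in\Omega:\ell_i(\bx)<0\text{ for all }i\}$, then $\hat\chi=1-h_1\cdots h_n$ a.e., and
\[
\NN_\varepsilon=1-\sigma\Big(1-\frac1\varepsilon\sum_{i=1}^n\sigma(\ell_i)\Big)
\]
is the $d$--$n$--$1$--$1$ network of \cite[(4.1)]{CCL}. By \eqref{eps}, its error is at most $(1+(2d)^{1/p})\,\varepsilon^{1/p}$, whatever the number of faces and the angles between them.

\subsection{A staircase interface}

Let $d=2$, $\ell_1=y-\frac13$, $\ell_2=x-\frac12$, and $\ell_3=y-\frac23$. Let $\hat\Omega_1$ be the region below the step that has height $\frac23$ for $x<\frac12$ and height $\frac13$ for $x>\frac12$. Neither subdomain is convex. Almost everywhere,
\[
\hat\chi=1-h_2h_3-(1-h_2)h_1=1-h_1+h_1h_2-h_2h_3,
\]
so \eqref{net} is a $2$--$3$--$3$--$1$ network. Multiplying out has removed the need for a neuron $\sigma(-\ell_2)$.

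\subsection{An H-shaped interface}

Take $0<\alpha_1<\dots<\alpha_4<1$ and $0<\beta_1<\dots<\beta_4<1$. Let $\hat\Omega_1$ be the rectangle $(\alpha_1,\alpha_4)\times(\beta_1,\beta_4)$ with the notches $[\alpha_2,\alpha_3]\times[\beta_1,\beta_2]$ and $[\alpha_2,\alpha_3]\times[\beta_3,\beta_4]$ removed. Its twelve edges lie on eight lines. Let $\ell_1,\dots,\ell_8$ be, in order,
\[
\alpha_1-x,\quad x-\alpha_4,\quad\beta_1-y,\quad y-\beta_4,\quad
\alpha_2-x,\quad x-\alpha_3,\quad y-\beta_2,\quad\beta_3-y.
\]
Then, almost everywhere,
\[
\hat\chi=1-h_1h_2h_3h_4+h_3h_5h_6h_7+h_4h_5h_6h_8 .
\]
This yields a $2$--$8$--$3$--$1$ network with $\|\hat\chi-\NN_\delta\|_{L^p(\Omega)}\le3(4\delta)^{1/p}$. The networks given for an H-shaped region in \cite[Section 5.4]{CCL} have size $2$--$12$--$3$--$1$.

\end{document}
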